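# A short proof of the a priori error estimates for elliptic optimal control with a bilinear state equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the three error estimates of Kröner and Vexler for a box-constrained control that acts as the reaction coefficient of an elliptic equation. The $L^2$-error is $O(h)$ for cellwise constant controls, $O(h^{3/2})$ for continuous (bi-/tri-)linear controls, and $O(h^2)$ for post-processed cellwise constant controls. As in their work, the domain is a convex polygon or polyhedron, the meshes are quasi-uniform, and the second derivative of the reduced cost is coercive at the local solution. We require no more regularity of the data than they do. Their assumption on the structure of the active sets is not needed.

## 1. Introduction

This paper concerns the finite element approximation of the problem

$$
\begin{gathered}
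\text{minimize}\quad \tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|q-q_d\|_{L^2(\Omega)}^2\quad\text{subject to}\\
-\Delta u+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad 0<a\le q\le b .
\end{gathered}
\tag{P}
$$

Problem (P) need not be convex, so we fix a local solution $\bar q$ and approximate it by discrete local solutions.

For controls acting on the right-hand side, the orders of convergence are classical. See [1] for cellwise constants, [2] for cellwise linear functions, [15] for post-processing and [13] for the variational discretization. Kröner and Vexler [14] carried these results over to (P). Other bilinear problems are treated in [4, 16, 20, 21].

The usual proofs of the orders $3/2$ and $2$ sort the cells into active, inactive and cut ones. A cell is cut if $\bar q$ attains a bound on it without being constant there. These proofs assume that

$$
\sum_{K\text{ cut}}|K|\le Ch, \tag{1.1}
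$$

see [15], [14, Assumption 5.7], [9, (A4)] and [3, Assumption 1].

Our purpose is a simpler proof of the results of [14]. Let $\Omega$ be a convex polygon or polyhedron, let the meshes be quasi-uniform, and let $f,u_d\in L^2(\Omega)$ and $q_d\in H^2(\Omega)$. Under the second-order condition of [14], and without (1.1), we obtain the following orders for the $L^2$-error in the control:

- $O(h)$ for cellwise constants (Theorem 5.2; cf. [14, Theorem 5.5, Corollary 5.6]).
- $O(h^{3/2})$ for (bi-/tri-)linear elements, if moreover $f,u_d\in L^p(\Omega)$ with $p>d$ and $q_d\in W^{1,\infty}(\Omega)$, as is assumed throughout [14] (Theorem 5.3; cf. [14, Corollary 5.10]).
- $O(h^2)$ for cellwise constants with post-processing (Theorem 5.4; cf. [14, Theorem 5.18]).

The proof has two ingredients. The control $\bar q$ is the truncation to $[a,b]$ of a function $\phi\in H^2(\Omega)$. First, we compare the discrete solution with the projection of this *untruncated* function onto the discrete admissible set. One inequality then serves all three cases (Lemma 5.1). Second, truncation and local averaging, applied to $\phi$, commute up to $O(h^2)$ in $L^1$, whatever the level sets of $\phi$ look like (Lemma 4.3).

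This removes the sorting of cells, the interpolation at barycenters, the $W^{1,s}$-stability of the Galerkin solution, and the intermediate problem in which only the control is discretized. No result of [14] is used. We know of no earlier proof of the last two orders without a condition like (1.1).

Several ideas are borrowed. The localization to a ball and the discrete coercivity follow [5, 14]. The post-processing step, and its analysis through a superclose discrete function, are due to Meyer and Rösch [15]. Lemma 5.1 tests two variational inequalities against each other as in [13]. It is an instance of the perturbation approach of [8], and a related comparison with a Ritz projection appears in [11]. Interpolation of averages over balls goes back to Chen and Nochetto [6]. Lemma 4.3 is close in spirit to Savaré's theorem that truncation preserves functions of bounded Hessian [18]. The defect in Jensen's inequality under convolution is studied in [17].

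Sections 2 and 3 set up the continuous and the discrete problem. Section 4 contains three lemmas, and Section 5 contains the error estimates.

## 2. Optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron, and let $\alpha>0$ and $0<a<b$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. We also use the weak norm

$$
\|r\|_*=\sup\{(r,v):\ \|v\|_{H^2(\Omega)}\le1\}\le\|r\| .
$$

Since $d\le3$, the space $H^2(\Omega)$ embeds into $C(\bar\Omega)$, and $\|vw\|_{H^2}\le C\|v\|_{H^2}\|w\|_{H^2}$. Set

$$
Q_{ad}=\{q\in L^2(\Omega): a\le q\le b\text{ a.e.}\},\qquad Pt=\min\{b,\max\{a,t\}\}.
$$

**Assumption 2.1.** The data satisfy $f,u_d\in L^2(\Omega)$ and $q_d\in H^2(\Omega)$.

Constants $C$ depend only on $\Omega$, $a$, $b$, $\alpha$, the norms of the data in these spaces, and the mesh constants of Section 3.

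For $g\in L^2(\Omega)$ and $q\in L^\infty(\Omega)$ with $q\ge0$, let $v=G(q)g\in H_0^1(\Omega)$ be the solution of

$$
(\nabla v,\nabla y)+(qv,y)=(g,y)\qquad\forall y\in H^1_0(\Omega). \tag{2.1}
$$

The operator $G(q)$ is self-adjoint in $L^2(\Omega)$. On a convex domain, every $v\in H_0^1(\Omega)$ with $\Delta v\in L^2(\Omega)$ satisfies $\|v\|_{H^2}\le C\|\Delta v\|$, see [12]. Together with the energy estimate, this gives

$$
\|G(q)g\|_{H^2}+\|G(q)g\|_\infty\le C\|g\|\qquad\forall q\in Q_{ad}. \tag{2.2}
$$

Subtracting the equations for two coefficients $q$ and $p$ yields

$$
G(q)g-G(p)g=-G(q)\big((q-p)\,G(p)g\big). \tag{2.3}
$$

We define the state, the adjoint state and the untruncated control by

$$
S(q)=G(q)f,\qquad Z(q)=G(q)\big(S(q)-u_d\big),\qquad \Phi(q)=q_d+\tfrac1\alpha S(q)Z(q).
$$

Problem (P) consists in minimizing

$$
j(q)=\tfrac12\|S(q)-u_d\|^2+\tfrac\alpha2\|q-q_d\|^2
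$$

over $Q_{ad}$. Local solutions are understood in the sense of $L^2(\Omega)$.

The operator $G(q)$ is the inverse of an operator that is affine in $q$. Hence it depends smoothly on $q$ in an $L^\infty$-neighbourhood of $Q_{ad}$. By (2.3), its derivative in a direction $r\in L^\infty(\Omega)$ is $g\mapsto-G(q)(r\,G(q)g)$. The product rule and self-adjointness now give

$$
j'(q)(r)=\alpha\,(q-\Phi(q),r), \tag{2.4}
$$

$$
j''(q)(r,r)=\alpha\|r\|^2+\|w\|^2+2\,(w,rZ(q)),\qquad w=G(q)\big(rS(q)\big). \tag{2.5}
$$

The following second-order condition is that of [14, Assumption 2.20].

**Assumption 2.2.** The control $\bar q$ is a local solution of (P), and there is $\gamma>0$ with

$$
j''(\bar q)(r,r)\ge\gamma\|r\|^2\qquad\forall r\in L^\infty(\Omega).
$$

Assumptions 2.1 and 2.2 are in force from now on. Put $\bar u=S(\bar q)$, $\bar z=Z(\bar q)$ and $\phi=\Phi(\bar q)$. By (2.4), the first-order condition reads

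$$
(\bar q-\phi,\,q-\bar q)\ge0\quad\forall q\in Q_{ad},\qquad\text{that is,}\qquad \bar q=P\phi . \tag{2.6}
$$

By (2.2), $\|\phi\|_{H^2}\le C$. Stein's extension operator [19, Chapter VI] is bounded from $W^{k,s}(\Omega)$ to $W^{k,s}(\mathbb R^d)$ for all $k$ and all $1\le s\le\infty$. Applying it and a fixed cut-off, we regard $\phi$ as a continuous, compactly supported function on $\mathbb R^d$ with

$$
\|\phi\|_{H^2(\mathbb R^d)}+\|\nabla^2\phi\|_{L^1(\mathbb R^d)}\le C. \tag{2.7}
$$

If $\phi\in W^{1,\infty}(\Omega)$, this extension is Lipschitz continuous.

**Remark 2.3.** Lipschitz continuity of $\phi$ is needed only for the order $3/2$. It holds for the data of [14], namely $f,u_d\in L^p(\Omega)$ with $p>d$ and $q_d\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$. Indeed, in that case $\Delta\bar u,\Delta\bar z\in L^p(\Omega)$. The gradient of the Dirichlet Green function of a bounded convex domain is bounded by $C|x-y|^{1-d}$, see [10]. Hölder's inequality therefore gives $\bar u,\bar z\in W^{1,\infty}(\Omega)$. The $W^{2,p}$-regularity assumed in [14] leads to the same conclusion by Sobolev embedding.

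## 3. Discretization

Let $\{\mathcal T_h\}$ be a quasi-uniform family of quadrilateral or hexahedral meshes of $\Omega$, regular in the usual sense [7], with maximal cell diameter $h\le1$. In particular, $h^d\le C|K|$ for every cell $K$.

Let $Q_{h,0}$ be the space of cellwise constants, let $Q_{h,1}$ be the space of continuous (bi-/tri-)linear finite elements, and let $V_h=Q_{h,1}\cap H^1_0(\Omega)$. We denote by $\pi_h$ the cellwise mean, which is the $L^2$-projection onto $Q_{h,0}$, and by $I_h$ the nodal interpolation into $Q_{h,1}$. For $x\in K$, the value $I_hv(x)$ is a convex combination of the values of $v$ at the vertices of $K$.

We use the standard estimates [7]

$$
\begin{gathered}
\|v-\pi_hv\|\le c_0h\|\nabla v\|,\qquad \|v_h\|_\infty\le Ch^{-d/2}\|v_h\|\quad(v_h\in V_h),\\
\|v-I_hv\|+h\|\nabla(v-I_hv)\|+h^{d/2}\|v-I_hv\|_\infty\le Ch^2\|v\|_{H^2},
\end{gathered}
\tag{3.1}
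$$

where $c_0$ depends only on the mesh family.

Define $G_h(q)$ by (2.1) with $V_h$ in place of $H_0^1(\Omega)$. For $q\in Q_{ad}$ we have

$$
\|(G_h(q)-G(q))g\|\le Ch^2\|g\|,\qquad \|(G_h(q)-G(q))g\|_\infty\le Ch^{1/2}\|g\|. \tag{3.2}
$$

The first bound is the Aubin–Nitsche estimate, which is uniform in $q$ by (2.2). The second follows from it by inserting $I_hG(q)g$ and using (3.1), since $2-d/2\ge1/2$. In particular,

$$
\|G_h(q)g\|_\infty\le C\|g\|. \tag{3.3}
$$

Define $S_h$, $Z_h$, $\Phi_h$ and $j_h$ as in Section 2, with $G_h$ in place of $G$. Formulas (2.3)–(2.5) hold for them with the same proof. The discrete problem is

$$
\min_{q_h\in Q_{ad,h}}j_h(q_h),\qquad Q_{ad,h}=Q_{ad}\cap Q_h, \tag{3.4}
$$

where $Q_h=Q_{h,0}$ or $Q_h=Q_{h,1}$.

## 4. Auxiliary estimates

### 4.1. State and adjoint state

**Lemma 4.1.** *For $q\in Q_{ad}$ set $\delta_2=h^2+\|q-\bar q\|_*$ and $\delta_\infty=h^{1/2}+\|q-\bar q\|$. Then, for $s\in\{2,\infty\}$ and $g\in L^2(\Omega)$,*

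$$
\|(G_h(q)-G(\bar q))g\|_s\le C\delta_s\|g\|, \tag{4.1}
$$

$$
\|S_h(q)-\bar u\|_s+\|Z_h(q)-\bar z\|_s+\|\Phi_h(q)-\phi\|_s\le C\delta_s . \tag{4.2}
$$

*Proof.* By (3.2), it suffices to prove (4.1) with $G(q)$ in place of $G_h(q)$. For $s=\infty$ this follows from (2.3) and (2.2). For $s=2$, test (2.3) with $y\in L^2(\Omega)$ and use (2.2) and the product estimate in $H^2(\Omega)$:

$$
\big((G(q)-G(\bar q))g,\,y\big)=\big(\bar q-q,\ G(\bar q)g\cdot G(q)y\big)\le C\|q-\bar q\|_*\|g\|\,\|y\| .
$$

The three bounds in (4.2) follow in turn from (4.1), (2.2), (3.3) and the identities

$$
\begin{aligned}
S_h(q)-\bar u&=(G_h(q)-G(\bar q))f,\\
Z_h(q)-\bar z&=G_h(q)(S_h(q)-\bar u)+(G_h(q)-G(\bar q))(\bar u-u_d),\\
\alpha(\Phi_h(q)-\phi)&=S_h(q)\,(Z_h(q)-\bar z)+(S_h(q)-\bar u)\,\bar z .\qquad\square
\end{aligned}
$$

### 4.2. Discrete coercivity

**Lemma 4.2.** *There are $\varepsilon,h_0>0$ such that*

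$$
j_h''(q)(r,r)\ge\tfrac\gamma2\|r\|^2
$$

*for all $h\le h_0$, all $r\in L^\infty(\Omega)$ and all $q\in Q_{ad}$ with $\|q-\bar q\|\le\varepsilon$.*

*Proof.* Let $w=G(\bar q)(r\bar u)$ and $w_h=G_h(q)(rS_h(q))$. Then

$$
w_h-w=G_h(q)\big(r(S_h(q)-\bar u)\big)+(G_h(q)-G(\bar q))(r\bar u).
$$

Lemma 4.1 with $s=\infty$ gives

$$
\|w_h-w\|+\|rZ_h(q)-r\bar z\|\le C\delta_\infty\|r\|.
$$

Each of $w$, $w_h$, $r\bar z$ and $rZ_h(q)$ has $L^2$-norm at most $C\|r\|$. Hence (2.5) implies

$$
|j_h''(q)(r,r)-j''(\bar q)(r,r)|\le C(h_0^{1/2}+\varepsilon)\|r\|^2 .
$$

Choose $\varepsilon$ and $h_0$ with $C(h_0^{1/2}+\varepsilon)\le\gamma/2$ and use Assumption 2.2. $\square$

### 4.3. Averaging and truncation

For $v\in C(\mathbb R^d)$, let $M_\rho v(x)$ be the mean of $v$ over the ball $B(x,\rho)$. The linear term in Taylor's formula has mean zero on this ball. The integral form of the remainder and (2.7) therefore give

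$$
\|\phi-M_\rho\phi\|_{L^1(\mathbb R^d)}\le\tfrac12\rho^2\|\nabla^2\phi\|_{L^1(\mathbb R^d)}\le C\rho^2 . \tag{4.3}
$$

**Lemma 4.3.** *For $A=\pi_h$ and for $A=I_hM_h$,*

$$
\|AP\phi-PA\phi\|_1\le Ch^2 .
$$

*Proof.* Write $M=M_{2h}$. For $x\in K$, the closed ball of radius $2h$ about $x$ contains $K$ and the balls of radius $h$ about the vertices of $K$. Each of these sets has measure at least $h^d/C$. Thus

$$
0\le Av\le C\,Mv\quad\text{a.e. in }\Omega\qquad\text{for all continuous }v\ge0. \tag{4.4}
$$

We have $A1=1$ and $Pt=a+(t-a)^+-(t-b)^+$. So it suffices to bound $A(\psi^+)-(A\psi)^+$ for $\psi=\phi-c$ with $c\in\{a,b\}$.

Write $\psi=\psi^+-\psi^-$. The identity $s-(s-t)^+=\min\{s,t\}$ and (4.4) give

$$
\begin{aligned}
0\le A(\psi^+)-(A\psi)^+&=\min\{A(\psi^+),A(\psi^-)\}\\
&\le C\min\{M(\psi^+),M(\psi^-)\}=C\big(M(\psi^+)-(M\psi)^+\big).
\end{aligned}
$$

The last function is nonnegative on all of $\mathbb R^d$. Since $c>0$, the function $\psi^+$ has compact support, and $M$ preserves its integral. Consequently, by (4.3),

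$$
\|A(\psi^+)-(A\psi)^+\|_1\le C\int_{\mathbb R^d}\big(\psi^+-(M\psi)^+\big)\,dx\le C\|\phi-M\phi\|_{L^1(\mathbb R^d)}\le Ch^2 .\qquad\square
$$

## 5. Error estimates

With $\varepsilon$ from Lemma 4.2, consider the localized problem

$$
\min_{q_h\in U_h}j_h(q_h),\qquad U_h=\{q_h\in Q_{ad,h}:\|q_h-\bar q\|\le\varepsilon\}. \tag{5.1}
$$

Let $p_h$ be the element of $Q_{ad,h}$ closest to $\phi$ in $L^2(\Omega)$. It is characterized by

$$
(p_h-\phi,\,q_h-p_h)\ge0\qquad\forall q_h\in Q_{ad,h}. \tag{5.2}
$$

The next lemma reduces all three error estimates to bounds for $p_h-\bar q$, in which no differential equation appears.

**Lemma 5.1.** *Suppose that $\|p_h-\bar q\|\to0$ as $h\to0$. Then, for small $h$, problem (5.1) has a unique solution $\bar q_h$. It is a local solution of (3.4), and*

$$
\|\bar q_h-p_h\|\le\frac C\gamma\big(h^2+\|p_h-\bar q\|_*\big). \tag{5.3}
$$

*Proof.* For small $h$, the compact convex set $U_h$ contains $p_h$, and $j_h$ is strictly convex on it by Lemma 4.2. So $\bar q_h$ exists and is unique.

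Put $e=p_h-\bar q_h$. We use, in this order, Lemma 4.2, the inequality $j_h'(\bar q_h)(e)\ge0$ together with (2.4), and (5.2):

$$
\tfrac\gamma2\|e\|^2\le j_h'(p_h)(e)-j_h'(\bar q_h)(e)\le\alpha\,(p_h-\Phi_h(p_h),e)\le\alpha\,(\phi-\Phi_h(p_h),e).
$$

Now (4.2) with $s=2$ gives (5.3). It follows that $\|\bar q_h-\bar q\|<\varepsilon$ for small $h$. Then $U_h$ is a neighbourhood of $\bar q_h$ in $Q_{ad,h}$, so $\bar q_h$ is a local solution of (3.4). $\square$

### 5.1. Cellwise constant discretization

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold and let $Q_h=Q_{h,0}$. For small $h$, problem (5.1) has a unique solution $\bar q_h$. It is a local solution of (3.4), and*

$$
\|\bar q-\bar q_h\|\le c_0h\Big(\|\nabla q_d\|+\frac1\alpha\|\nabla(\bar u\bar z)\|\Big)+\frac C\gamma h^2 .
$$

*Moreover,*

$$
\|\bar q-\bar q_h\|_*\le C(1+\gamma^{-1})h^2. \tag{5.4}
$$

*Proof.* Minimizing the distance to $\phi$ cell by cell shows that $p_h=P\pi_h\phi$. Since $P$ is 1-Lipschitz and $\bar q=P\phi$,

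$$
\|p_h-\bar q\|\le\|\pi_h\phi-\phi\|\le c_0h\|\nabla\phi\| .
$$

For $v\in H^2(\Omega)$, this bound, (3.1) and Lemma 4.3 give

$$
(p_h-\bar q,v)=(p_h-\bar q,\,v-\pi_hv)+(P\pi_h\phi-\pi_hP\phi,\,\pi_hv)\le Ch^2\big(\|\nabla v\|+\|v\|_\infty\big).
$$

Hence $\|p_h-\bar q\|_*\le Ch^2$. Lemma 5.1 applies and yields $\|\bar q_h-p_h\|\le C\gamma^{-1}h^2$. Both estimates follow from the triangle inequality. $\square$

### 5.2. Cellwise linear discretization

**Theorem 5.3.** *Let Assumptions 2.1 and 2.2 hold and let $Q_h=Q_{h,1}$. Suppose that the extended function $\phi$ has a Lipschitz constant $L$, as is the case for the data in Remark 2.3. For small $h$, problem (5.1) has a unique solution $\bar q_h$. It is a local solution of (3.4), and*

$$
\|\bar q-\bar q_h\|\le C(1+\gamma^{-1})\big(\sqrt L\,h^{3/2}+h^2\big).
$$

*Proof.* Let $A=I_hM_h$ and $r_h=AP\phi$. Since $A$ is positive and preserves constants, $r_h\in Q_{ad,h}$. Lemma 4.3, estimate (3.1) applied to $M_h\phi$, and (4.3) give

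$$
\|r_h-\bar q\|_1\le\|AP\phi-PA\phi\|_1+\|I_hM_h\phi-M_h\phi\|_1+\|M_h\phi-\phi\|_1\le Ch^2 . \tag{5.5}
$$

Here we used that $M_h$ does not increase the norm of $H^2(\mathbb R^d)$.

By (2.6), the minimality of $p_h$, and the convexity of $\|\cdot\|^2$,

$$
\begin{aligned}
\|p_h-\bar q\|^2&\le\|p_h-\phi\|^2-\|\bar q-\phi\|^2\\
&\le\|r_h-\phi\|^2-\|\bar q-\phi\|^2\le2\,(r_h-\phi,\,r_h-\bar q).
\end{aligned}
\tag{5.6}
$$

Fix $x\in\Omega$. The number $r_h(x)$ is an average of values of $P\phi$ at points within distance $2h$ of $x$. By the intermediate value theorem, $r_h(x)=Pt$ for some $t$ with $|t-\phi(x)|\le2Lh$. Since $\bar q(x)\in[a,b]$, we have $(Pt-t)(Pt-\bar q(x))\le0$. Thus, at the point $x$,

$$
(r_h-\phi)(r_h-\bar q)\le(t-\phi)(r_h-\bar q)\le2Lh\,|r_h-\bar q| .
$$

With (5.5) and (5.6) we obtain

$$
\|p_h-\bar q\|^2\le4Lh\,\|r_h-\bar q\|_1\le CLh^3 .
$$

The theorem follows from Lemma 5.1, the bound $\|\cdot\|_*\le\|\cdot\|$ and the triangle inequality. $\square$

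### 5.3. Post-processing strategy

Let $\bar q_h$ be the cellwise constant control of Theorem 5.2. The post-processed control of [14] is

$$
\tilde q_h=P\Big(\frac1\alpha S_h(\bar q_h)Z_h(\bar q_h)+I_hq_d\Big).
$$

**Theorem 5.4.** *Let Assumptions 2.1 and 2.2 hold. For small $h$,*

$$
\|\bar q-\tilde q_h\|+\|\bar u-S_h(\bar q_h)\|+\|\bar z-Z_h(\bar q_h)\|\le C(1+\gamma^{-1})h^2 .
$$

*Proof.* Since $\bar q=P\phi$ and $P$ is 1-Lipschitz,

$$
\|\bar q-\tilde q_h\|\le\|\phi-\Phi_h(\bar q_h)\|+\|q_d-I_hq_d\| .
$$

Apply (4.2) with $q=\bar q_h$ and $s=2$, and then (5.4) and (3.1). $\square$

**Remark 5.5.** Theorems 5.3 and 5.4 cover cases in which (1.1) fails. Take $f=0$, so that $\bar q=Pq_d$ and Assumption 2.2 holds with $\gamma=\alpha$. Choose a smooth $q_d$ with $a\le q_d<b$ that equals $a$ exactly on a compact, nowhere dense set $E\subset\Omega$ of positive measure. Every open cell that meets $E$ is cut. The cut cells therefore have total measure at least $|E|$ for every $h$.
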